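# The Price of Laplace Feature Maps for Approximate Semigroup Kernels on Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Laplace features approximate every bounded continuous positive definite kernel of the form $\phi(x+z)$ on $\mathbb{R}^d_+$. A feature map, however, is only required to be approximate. We ask whether a function $\phi(x+z)$ that has an $\epsilon$-accurate feature map of any kind must also have an accurate Laplace feature map. We show that it must, but at an exponential loss. In every fixed dimension $d\ge3$, the worst-case error of the best Laplace feature map has exact order $\log^{-4}(1/\epsilon)$, whereas for $d=1$ it is bounded by a power of $\epsilon$. Uniformly over $d\ge2$, the error tends to zero if and only if $\epsilon^{1/d}$ does. In particular, some functions have an $e^{-d}$-accurate feature map and yet stay a constant away from all Laplace feature maps, of any size.

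## 1. Introduction

Kernel methods become linear methods once the kernel $k$ is replaced by an explicit map $\Psi$ with

$$|k(x,z)-\langle\Psi(x),\Psi(z)\rangle|\le\epsilon\quad\text{for all }x,z. \tag{1}$$

Rahimi and Recht [14] obtained such maps for shift-invariant kernels on bounded domains from Bochner's theorem. For histograms and other non-negative data, Yang, Sindhwani, Fan, Avron and Mahoney [16] used *semigroup kernels* $k(x,z)=\phi(x+z)$ and the following characterization.

**Theorem 1** (Berg et al. [1]). *Let $\phi$ be bounded and continuous on $\mathbb{R}^d_+$. Then $\phi(x+z)$ is positive definite exactly when $\phi(x)=\int e^{-x^Tw}d\mu(w)$ for a finite non-negative measure $\mu$ on $\mathbb{R}^d_+$.*

Sampling from $\mu$ produces a *Laplace feature map*,

$$\hat\Psi(x)=\big[\sqrt{a_1}\,e^{-x^Tw_1},\dots,\sqrt{a_s}\,e^{-x^Tw_s}\big],\qquad a_j\ge0,\ w_j\in\mathbb{R}^d_+. \tag{2}$$

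Faster structured versions were given by Mukuta et al. [12].

Theorem 1 assumes exact positive definiteness, while the goal (1) does not need it. A similarity function that has been fitted or truncated may satisfy (1) and violate the hypothesis of the theorem. *Do Laplace features reach every function $\phi(x+z)$ that some feature map reaches?*

For $\phi(x-z)$ on $\mathbb{R}^d$ the analogous question is easy. Averaging $\langle\Psi(x+y),\Psi(z+y)\rangle$ over $y$ with an invariant mean gives a shift-invariant positive definite kernel with the same error $\epsilon$. This argument is unavailable for $\phi(x+z)$.

**Definition 2.** *A continuous $\phi:\mathbb{R}^d_+\to[-1,1]$ is $\epsilon$-embeddable if $k(x,z)=\phi(x+z)$ satisfies (1) for some map $\Psi$ into a real Hilbert space. Let $\Delta(\phi)$ be the infimum of the errors in (1) over all maps of the form (2), and let*

$$\omega_d(\epsilon)=\sup\{\Delta(\phi):\phi\text{ is }\epsilon\text{-embeddable}\}.$$

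Our contributions are the following.

- We prove that $\omega_d(\epsilon)=\Theta(\log^{-4}(1/\epsilon))$ for every fixed $d\ge3$. The decay is also logarithmic for $d=2$, but polynomial for $d=1$.
- We locate the threshold in the dimension. For all $d\ge2$, $\omega_d(\epsilon)$ lies between two fixed powers of $\min\{1,d/\log(1/\epsilon)\}$, up to absolute constants.
- We construct finite-dimensional feature maps that realize the lower bounds, even on normalized histograms.

We know of no earlier bounds on $\omega_d$. The closest work concerns sum-of-squares relaxations of order $r$. Fang and Fawzi [7] proved the rate $r^{-2}$ on the sphere. Zhao and Gan [17, §10.4] proved the sharp rate $r^{-4}$ on the torus, using local cubic models, a moment completion lemma and a local quartic obstruction. See also [2]; the exponent recalls the Fefferman–Phong inequality [8]. The same three ingredients appear below.

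Those results bound the degree of an exact certificate for a polynomial on a compact set. Our problem requires a bound on the *size* of a certificate, uniformly over exponential sums whose frequencies occupy arbitrarily many scales. Our dimension-free upper bound uses a different method, based on AM–GM certificates [3].

## 2. Approximate Semigroup Kernels on Histograms

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and vectors are compared coordinatewise.

The function $E_x(w)=e^{-x^Tw}$ is an average of indicators of half-spaces. For i.i.d. pairs $(w_j,\sigma_j)\in\mathbb{R}^d_+\times\{\pm1\}$, the Vapnik–Chervonenkis inequality [5] therefore gives

$$\mathbb{E}\sup_{x\ge0}\Big|\frac1s\sum_{j=1}^s\sigma_je^{-x^Tw_j}-\mathbb{E}\,\sigma_1e^{-x^Tw_1}\Big|\le C\sqrt{d/s}. \tag{3}$$

Hence $\Delta(\phi)$ is the uniform distance from $\phi$ to the Laplace transforms of Theorem 1, and $\omega_d$ is the modulus of stability of that theorem. Moreover, $O(d/\delta^2)$ random Laplace features from a suitable measure achieve error $\Delta(\phi)+\delta$.

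Let $\mathcal A$ be the algebra of functions $f=\int E_x\,d\mu_f(x)$, where $\mu_f$ is a finite real signed measure on $\mathbb{R}^d_+$. The values of $f$ on the open orthant determine $\mu_f$. Let $\|f\|$ be the total variation of $\mu_f$, and put $\Lambda_\phi f=\int\phi\,d\mu_f$. A *test function* is a finite sum $p=\sum_kc_kE_{x_k}$ with $\sum|c_k|\le1$ and $p\ge0$ on $\mathbb{R}^d_+$.

**Lemma 3.** $\Delta(\phi)=\sup\{-\Lambda_\phi p:\ p\text{ is a test function}\}$.

Call a bounded continuous $\phi$ *$\epsilon$-positive* if

$$\Lambda_\phi(f^2)\ge-\epsilon\|f\|^2\quad\text{for all }f\in\mathcal A. \tag{4}$$

An $\epsilon$-embeddable function is $\epsilon$-positive. For finite sums $f$ this is immediate from (1), and dominated convergence gives the general case.

Property (4) survives dilations of the coordinates, averaging, and multiplication by $e^{-\lambda\|x\|_1}$. Letting $\lambda\to0$, we may therefore assume that $\phi$ vanishes at infinity whenever we bound $\Lambda_\phi p$ from below using (4).

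The Taylor coefficients of $\sqrt{1-t}$ have absolute sum $2$. So for $y\le y'$, the difference $E_y-E_{y'}$ is the square of an element of norm at most $2$. If $a$ is the product of some $E_x$ and $k$ such differences, then

$$\Lambda_\phi(af^2)\ge-4^k\epsilon\|f\|^2. \tag{5}$$

## 3. Uniform Approximation by Laplace Features

We now state the main results. Proofs that are not given in place can be found in Appendix A.

**Theorem 4.** *Let $0<\epsilon\le1/2$ and $\tau=\min\{1,d/\log(1/\epsilon)\}$. For every $d\ge3$,*

$$c\,\tau^4\ \le\ \omega_d(\epsilon)\ \le\ C\min\{d^C\tau^4,\ \tau^{1/3}\}. \tag{6}$$

*For $d=2$ the same holds with lower bound $c\,\tau^6$.*

Thus the order in $\epsilon$ is exact for each $d\ge3$. Along any sequence of pairs $(d,\epsilon)$ with $d\ge2$, we have $\omega_d(\epsilon)\to0$ if and only if $\epsilon^{1/d}\to0$. A single bin behaves differently.

**Theorem 5.** *For $0<\epsilon\le1/2$, we have $\epsilon\le\omega_1(\epsilon)\le C\epsilon^{1/7}$.*

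The bound $\tau^{1/3}$ comes from decomposing a test function into pieces with one negative coefficient each. The next lemma handles such a piece.

**Lemma 6.** *Let $\phi$ be $\epsilon$-positive with $|\phi|\le1$. Suppose that $g=\sum_{k=1}^mc_kE_{y_k}-c_0E_{y_0}$ is non-negative on $\mathbb{R}^d_+$, where $m\ge1$ and $c_1,\dots,c_m\ge0$. Then $\Lambda_\phi g\ge-Cm\sqrt\epsilon\sum_{k=0}^m|c_k|$.*

The other upper bounds incur a small error at each scale of $w$, and there are infinitely many scales. The following lemma reduces them to finitely many.

**Lemma 7.** *Let $\phi$ be $\epsilon$-positive, bounded by $2$ and vanishing at infinity, and let $\sqrt\epsilon\le\eta\le1/2$. Fix $i$, and write $\theta(t)$ for $\phi$ as a function of $x_i=t$. Call an interval $[a,b]$ short if $b\le2a$, and long otherwise. There are at most $2/\eta$ intervals, independent of the other coordinates, such that*

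$$S\phi=\sum_{\rm short}\big(\theta(t+a)-\theta(t+b)\big)+\sum_{\rm long}\big(\theta(a)-\theta(b)\big)e^{-t/b} \tag{7}$$

*is $(8\epsilon/\eta)$-positive, vanishes at infinity, and satisfies $\|S\phi-\phi\|_\infty\le C\eta\log(1/\eta)$.*

The exponent $4$ enters through moment completion. The next lemma is a version of [17, Lemma 10.5] with polynomial dependence on $d$.

**Lemma 8.** *Let $M$ be a linear functional on polynomials of degree at most $4$ on $\mathbb{R}^d$ that is non-negative on squares. If $\deg T\le3$ and $T+\|y\|_2^4\ge0$, then $M(T)\ge-Cd^CM(\|y\|_2^4)$.*

## 4. Kernels That Laplace Features Miss

The lower bounds start from a polynomial $Q\ge0$ on $\mathbb{R}^d$ of degree $q\le6$, whose coefficients have absolute sum at most $K$. They also use a linear functional $M$ on real polynomials and numbers $\rho\ge2$, $\kappa>0$ such that, for all $\alpha$ and $f$,

$$|M(y^\alpha)|\le1,\qquad M(Q)\le-1,\qquad M(f^2)\ge-\kappa\max_{y\in\mathbb C^d,\ \|y\|_\infty\le\rho}|f(y)|^2. \tag{8}$$

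Let $Z_1,\dots,Z_d$ be independent with density proportional to $(1+|z|)^{-10}$, and let $\nu_n$ be the law of $(\sin(Z_i/n))_{i\le d}$. Algorithm 1 draws a Poisson bag of words from the histogram and averages a vector attached to that bag. The constant $C_1$ is the one in (13) below.

**Algorithm 1** Poisson Features

*Require:* $M,\rho,\kappa$ as in (8), and an integer $n$.
*Ensure:* A function $\phi$ and a feature map $\Psi$.

1. Set $h=1/(\rho n)$ and $\tilde M(f)=M(f(h\,\cdot))+C_1^d\kappa\int f\,d\nu_n$.
2. Set $a_\alpha=2^{-|\alpha|-1}\tilde M(y^\alpha)$. Find vectors with $\langle u_\alpha,u_\beta\rangle=a_{\alpha+\beta}$ for $|\alpha|,|\beta|\le dn$, and set $u_\alpha=0$ for $|\alpha|>dn$.
3. Let $N(x)$ have independent $\mathrm{Poisson}(x_i)$ coordinates. Set $\phi(x)=\mathbb{E}\,a_{N(x)}$ and $\Psi(x)=\mathbb{E}\,u_{N(x)}$.

**Lemma 9.** *There is an absolute constant $C_0$ such that, if $C_0^dK\kappa\rho^q\le1$ and $n\ge C_0K$, then Algorithm 1 returns a $2^{-dn}$-embeddable $\phi$ with $\Delta(\phi)\ge cK^{-1}(\rho n)^{-q}$.*

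We apply the lemma with $K$ and $\rho$ absolute constants. Taking $n=\lceil\max\{C_0K,\log_2(1/\epsilon)/d\}\rceil$ then gives $\omega_d(\epsilon)\ge c\tau^q$.

### 4.1. Two and three bins

The Motzkin polynomial [11] and the Choi–Lam polynomial [4],

$$y_1^4y_2^2+y_1^2y_2^4-3y_1^2y_2^2+1\qquad\text{and}\qquad y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2-4y_1y_2y_3+1,$$

are non-negative but are not sums of squares. Let $Q$ be either one. The cone of sums of squares of degree at most $q$ is closed, so some functional $M$ is non-negative on it and has $M(Q)<0$. Adding a small multiple of the Gaussian expectation makes $M$ positive on nonzero squares. Scale $M$ and $Q$ to meet the first two conditions of (8), and set $M(y^\alpha)=0$ for $|\alpha|>q$.

Suppose $|f|\le1$ on the polydisc of radius $\rho$, and write $f=f_0+f_1$, where $f_0$ collects the terms of degree at most $q/2$. The coefficients of $f_1$ are at most $\rho^{-q/2-1}$, and $M(f_1^2)=0$. If $r$ is the Euclidean norm of the coefficients of $f_0$, then

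$$M(f^2)\ge cr^2-Cr\rho^{-q/2-1}\ge-C\rho^{-q-2}.$$

So Lemma 9 applies for a large constant $\rho$. This proves the lower bounds of Theorem 4 for $d=2,3$. A function may ignore coordinates, so $\omega_d\ge\omega_3$, which covers every bounded range of $d\ge3$.

### 4.2. Many bins

For large $d$ we use the following result on random parity equations.

**Theorem 10** (Grigoriev [9], Schoenebeck [15]). *For all large $d$ there are an integer $k\ge cd$, an average $g$ of signed monomials $\pm y_iy_jy_l$ with distinct indices, and a linear functional $M$ on functions of degree at most $2k$ on $\{\pm1\}^d$, such that $g\le1/2$ on $\{\pm1\}^d$, $M(1)=M(g)=1$, and $M(f^2)\ge0$ whenever $\deg f\le k$.*

Extend $M$ by zero to the remaining characters of the cube, and to all polynomials by restricting them to the cube. Cauchy–Schwarz gives $|M(y^\alpha)|\le1$, so $|M(f)|\le2^d\max_{\{\pm1\}^d}|f|$.

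For an absolute constant $A$, the monomial $y_1y_2y_3$ differs from its value at a nearest point of $\{\pm1\}^3$ by at most $\frac14+A\sum_{i\le3}(y_i^2-1)^2$. Let $\pi_i$ be the fraction of monomials of $g$ that contain $y_i$. Then

$$Q=3-4g+4A\sum_i\pi_i(y_i^2-1)^2$$

is a non-negative quartic with $M(Q)=-1$ and $K\le C$.

If $|f|\le1$ on the polydisc of radius $\rho$, its homogeneous part of degree $j$ is at most $\rho^{-j}$ on the cube. Its truncation $f_0$ to degree $k$ thus satisfies $|f^2-f_0^2|\le5\rho^{-k}$ there. So (8) holds with $\kappa=5\cdot2^d\rho^{-k}$. Since $k\ge cd$, Lemma 9 applies for a large absolute constant $\rho$. This completes the lower bounds of Theorem 4.

The test function in the proof of Lemma 9 is non-negative on all of $\mathbb{R}^d$, and its frequencies satisfy $\|x\|_1\le6$. After rescaling and adding one slack bin, the same errors therefore occur on normalized histograms, even if the $w_j$ in (2) may have negative entries.

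## 5. Conclusions

Every function $\phi(x+z)$ with a sufficiently accurate feature map has an accurate Laplace feature map. The accuracy needed is exponentially small in the number of bins, and for fixed $d\ge3$ a Laplace error of $\delta$ requires $\epsilon=\exp(-\Theta(\delta^{-1/4}))$. We have not determined the best power of $\epsilon$ for $d=1$, the exponent between $4$ and $6$ for $d=2$, or the best dimension-free power of $\tau$.

## A. Technical Details

### A.1. Proof of Lemma 3

Let $\delta$ be the supremum. A Laplace transform $\psi$ of a non-negative measure has $\Lambda_\psi p\ge0$, so $\delta\le\Delta(\phi)$.

Conversely, take increasing finite sets $X_j\ni0$ with dense union. Separation in $\mathbb{R}^{X_j}$ gives a non-negative measure whose Laplace transform is within $\delta+1/j$ of $\phi$ on $X_j$. These measures have bounded mass, so a subsequence converges vaguely. For $x$ in the open orthant, $E_x$ vanishes at infinity. The transform of the limit is therefore within $\delta$ of $\phi$ on a dense set, and everywhere by continuity. ∎

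### A.2. Proof of Lemma 6

We may assume $\epsilon\le1$ and drop the zero terms. Since $\phi\ge-\epsilon$, we may also assume $c_0>0$. For probability vectors $\lambda$, put

$$F(\lambda,w)=\sum_{k\ge1}\lambda_k\big(\log(c_k/\lambda_k)-(y_k-y_0)^Tw\big).$$

Then $\max_\lambda F=\log\sum_{k\ge1}c_ke^{-(y_k-y_0)^Tw}\ge\log c_0$ for every $w\ge0$. By the minimax theorem, one $\lambda$ works for all $w$. It satisfies

$$\bar y:=\sum\lambda_ky_k\le y_0,\qquad\prod(c_k/\lambda_k)^{\lambda_k}\ge c_0.$$

Applying (4) to two-term sums gives $\phi(\frac{x+z}2)\le\sqrt{(\phi(x)+\epsilon)(\phi(z)+\epsilon)}+\epsilon$. Put $u=\phi+\epsilon+\sqrt\epsilon\in[\sqrt\epsilon,3]$. The geometric mean is superadditive, so

$$u\big(\tfrac{x+z}2\big)\le\sqrt{u(x)u(z)}+2\epsilon\le e^{2\sqrt\epsilon}\sqrt{u(x)u(z)}.$$

We pass from midpoints to general averages in the standard way [13]. Let $R$ be the maximum of $\log u$ minus its chord on a segment. The maximizer is the midpoint of an endpoint and another point of the segment. Hence $R\le R/2+2\sqrt\epsilon$, that is, $R\le4\sqrt\epsilon$. By induction, $\log u(\bar y)\le\sum\lambda_k\log u(y_k)+4m\sqrt\epsilon$.

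Weighted AM–GM now gives $\sum_{k\ge1}c_ku(y_k)\ge c_0e^{-4m\sqrt\epsilon}u(\bar y)$. The lemma follows because $u(\bar y)\ge u(y_0)-4\epsilon$ by (5), and $|u-\phi|\le2\sqrt\epsilon$. ∎

### A.3. Proof of Lemma 7

Let $\mathbf e_i$ be the $i$-th unit vector. By (5), for $a<b$ the difference $\phi(y+a\mathbf e_i)-\phi(y+b\mathbf e_i)$ is at least $-4\epsilon$, and it grows by at most $16\epsilon$ when $y$ increases. Compare $[a,b]$ with the $\lfloor b/(b-a)\rfloor$ consecutive intervals of the same length that end at $b$. Their differences sum to at most $4$, so

$$|\theta(a)-\theta(b)|\le C\big((b-a)/b+\epsilon\big). \tag{9}$$

Set $g_0=0$. While $\phi(g_j\mathbf e_i)>\eta$, let $g_{j+1}$ be the first $t>g_j$ with $\phi(t\mathbf e_i)=\phi(g_j\mathbf e_i)-\eta$. This stops at some $g_J$ with $J\le2/\eta$. Our intervals are the $[g_j,g_{j+1}]$.

Summing $\theta(t+a)-\theta(t+b)$ over all intervals gives $\theta(t)-\theta(t+g_J)$, and $|\theta(t+g_J)|\le\eta+4\epsilon$ by (5). For a long interval, (7) changes the summand by at most

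$$C\min\{\eta,\ t/a,\ b/t\}+C\epsilon.$$

Here the first bound follows from the opening observation, and the other two from (9). For $t>0$, only $O(\log(1/\eta))$ long intervals meet $[\eta t,t/\eta]$. The others contribute two geometric series of total $O(\eta)$. Since $J\epsilon\le2\eta$, the error bound follows.

Each term of $\Lambda_{S\phi}(f^2)$ has the form $\Lambda_\phi((E_{a\mathbf e_i}-E_{b\mathbf e_i})f_1^2)$, where $f_1$ is either $f$ or $f$ with $w_i$ frozen at $1/b$. As $\|f_1\|\le\|f\|$, (5) gives the claimed positivity. Each term of (7) vanishes at infinity. ∎

### A.4. Proof of Lemma 8

By adding a small multiple of the Gaussian expectation and normalizing, assume that $M$ is positive on nonzero squares and $M(1)=1$. It suffices to find a random vector $Y$ that has the moments of $M$ through degree $3$ and satisfies $\mathbb{E}\|Y\|_2^4\le Cd^CM(\|y\|_2^4)$.

Dilate and rotate so that $M(\|y\|_2^4)=1$ and $z=y-M(y)$ has diagonal covariance $(\sigma_i^2)$. Then $\|M(y)\|_2\le1$, $\sigma_i\le1$ and $M(z_i^2z_j^2)\le C$.

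Let $N\le d^3$ be the number of cubic monomials. Fix one of them, $z^\alpha$, and let $\sigma$ be the least $\sigma_i$ with $\alpha_i>0$. By Cauchy–Schwarz, $t=2NM(z^\alpha)$ satisfies $|t|\le CN\sigma$.

There is a bounded centered vector $V$, supported on the coordinates of $\alpha$ and with identity covariance there, whose only nonzero third moment is $\mathbb{E}V^\alpha=1$. With independent random signs $s,s'$, take:

- $(s,s',ss')$ for $z_iz_jz_k$;
- $(\sqrt2\,s'\mathbf 1_{s=1},\ s)$ for $z_i^2z_j$;
- the centered variable with values $(1\pm\sqrt5)/2$ for $z_i^3$.

Put $a=\max\{\sigma,|t|/\sigma^2\}$. Let $Z_\alpha=\operatorname{sign}(t)\,aV$ with probability $|t|/a^3\le1$, and $Z_\alpha=0$ otherwise. Its $\alpha$-th moment is $t$, its variances are at most $|t|/a\le\sigma^2$, and its fourth moment is at most $C|t|a\le CN^2$.

Mix the $Z_\alpha$ with weights $1/(2N)$. Give the remaining weight $1/2$ to a centered Gaussian with independent coordinates, whose variances (at most $2\sigma_i^2$) complete the covariance. Adding $M(y)$ gives $Y$. ∎

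### A.5. Proof of Theorem 4: the bound $C\tau^{1/3}$

Let $p$ be a test function with $\|p\|=1$, let $r$ be a positive integer, and put $m=dr^2$. Sample $m$ terms of $p$ with probabilities $|c_k|$, and use (3) with the roles of $x$ and $w$ exchanged. This yields $p_1=\frac1m\sum_k\sigma_kt_k$, with $\sigma_k=\pm1$ and $t_k=E_{x_k}$, such that

$$\sup_w|p_1-p|+|\Lambda_\phi p_1-\Lambda_\phi p|\le\delta:=C/r.$$

For $j\in\{0,\dots,r\}^m$ define

$$b_j=\prod_k\binom r{j_k}t_k^{j_k}(1-t_k)^{r-j_k},\qquad g_j=\delta+\frac1m\sum_{\sigma_k=1}t_k+\frac1m\sum_{\sigma_k=-1}\Big(\frac{j_k^2}{r^2t_k}-\frac{2j_k}r\Big).$$

Since $s^2/t-2s\ge-t$ for $t>0$, we have $g_j\ge\delta+p_1\ge0$. The first two moments of the binomial distribution give

$$\sum_jb_jg_j=\delta+p_1+\frac1{mr}\sum_{\sigma_k=-1}(1-t_k).$$

The function $g_j\prod_kt_k^{j_k}$ has all its frequencies in $\mathbb{R}^d_+$, because $1/t_k$ occurs only when $j_k\ge1$. Its coefficients have absolute sum at most $C$, and only the one coming from the constant term of $g_j$ can be negative. Apply Lemma 6 to it, with $\phi$ replaced by

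$$x\mapsto2^{-mr}\Lambda_\phi\Big(E_x\prod_k(1-t_k)^{r-j_k}\Big).$$

This function is bounded by $1$, and is $2^{mr}\epsilon$-positive by (5). Summing over $j$ gives $\Lambda_\phi(\sum_jb_jg_j)\ge-C2^{4mr}\sqrt\epsilon$. Therefore

$$\Lambda_\phi p\ge-C/r-C2^{4dr^3}\sqrt\epsilon.$$

Take $r=\lfloor(\log(1/\epsilon)/(12d))^{1/3}\rfloor$, so that the last term is at most $C\epsilon^{1/4}\le C/r$ in size, and apply Lemma 3. If this $r$ is zero, the claim follows from $\Delta(\phi)\le1$. ∎

### A.6. Proof of Theorem 4: the bound $Cd^C\tau^4$

Let $A$ be a large absolute constant and $n=\lfloor\log(1/\epsilon)/(Ad)\rfloor$. We may assume $n\ge Ad$, since otherwise the bound is trivial. The letter $B$ denotes quantities of the form $e^{Cnd}$ with $C$ independent of $A$. For $A$ large, $B\epsilon^{1/6}\le n^{-4}$.

Fix a test function $p=\sum c_kE_{x_k}$. By continuity we may assume that every $x_k$ has positive coordinates, and write $x_k=e^{v_k}$ coordinatewise.

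**Step 1: finitely many scales.** Put $\eta=e^{-n}$. Let $\phi_1(x)=\mathbb{E}\,\phi(x_1e^{\eta U_1},\dots,x_de^{\eta U_d})$, where the $U_i$ are independent with a fixed smooth density supported in $[-1,1]$. By (9), $\|\phi_1-\phi\|_\infty\le Cd\eta$. In the open orthant, and within each open face, $|x^\alpha\partial^\alpha\phi_1|\le B$ for $\max_i\alpha_i\le7$.

Apply Lemma 7 to each coordinate in turn. The result $\psi$ is $B\epsilon$-positive, vanishes at infinity, and satisfies $\|\psi-\phi\|_\infty\le n^{-4}$. It is a sum of at most $B$ terms $\psi_b$, indexed by the right endpoints $b=(b_1,\dots,b_d)$ of the chosen intervals, and

$$|x^\alpha\partial^\alpha\psi_b(x)|\le B\prod_{i:\,\alpha_i>0}\min\{x_i/b_i,\ b_i/x_i\}\qquad(\max_i\alpha_i\le6). \tag{10}$$

For a long interval, this follows by differentiating $e^{-t/b}$. For a short one, write the difference as $-\int_a^b\theta'(t+s)\,ds$ and use $a\ge b/2$.

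Put $\Phi(v)=\psi(e^v)$ and $D=(-1)^d\partial_1\cdots\partial_d\Phi$. Then

$$|D(v)|\le B\sum_be^{-\|v-\log b\|_1},\qquad\Phi(v)=\int_{v'\ge v}D(v')\,dv'.$$

**Step 2: bounded derivatives.** For $|\alpha|\le5$, apply (5) to $E_x\prod_i(1-e^{-hx_iw_i})^{\alpha_i}$ with $h=\epsilon^{1/6}$. By (10), the value of $\Lambda_\psi$ on this function is $h^{|\alpha|}\big((-x)^\alpha\partial^\alpha\psi(x)+O(hB)\big)$. Hence $(-x)^\alpha\partial^\alpha\psi\ge-B\epsilon^{1/6}$.

Expand $\psi(x/2)$ about $x$ to order $4$, with the Lagrange remainder. There are at most $Cd^5$ terms, each is at least $-B\epsilon^{1/6}$, and their sum is at most $2$. So every term is bounded by $3$. Consequently $|\partial^\alpha\Phi|\le C$ for $|\alpha|\le4$.

**Step 3: local moments.** We use Mellin inversion of the Laplace transform, as in [10]. Let $f$ be a fixed real Schwartz function with spectrum in $[-2,2]$. Write $f(ns)=\int g(\xi)e^{\mathrm i\xi s}d\xi$ and set

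$$H(v)=\int\frac{g(\xi)\,e^{-\mathrm i\xi v}}{\Gamma(1-\mathrm i\xi)}\,d\xi,\qquad G(s)=\exp(-e^s).$$

By Stirling's formula and Cauchy's estimates, $1/\Gamma(1-\mathrm i\xi)$ and its first three derivatives are $O(e^{2|\xi|})$. Thus $H$ is real and $|H|+|H'|\le Ce^{5n}(1+|v|)^{-3}$. Euler's integral gives $-\int H(v)G'(s+v)\,dv=f(ns)$, and so

$$\int H'(v)G(s+v)\,dv=f(ns),\qquad\int H(v)G(s+v)\,dv=\int_s^\infty f(ns')\,ds'. \tag{11}$$

The first identity shows that $w\mapsto f(n(\log w-u))$ lies in $\mathcal A$, with norm at most $Ce^{5n}$ for every $u$.

Fix a real Schwartz function $\chi_0$ with spectrum in $[-1,1]$ and $\int\chi_0^2=1$, and let $\chi(y)=\prod_i\chi_0(y_i)$. For $u\in\mathbb{R}^d$ and a polynomial $R$ of degree at most $4$, define

$$M_u(R)=n^d\Lambda_\psi\big(\chi(y)^2R(y)\big),\qquad y=n(\log w-u).$$

Let $\kappa_\alpha(s)=n^d\chi(ns)^2(ns)^\alpha$, and let $H_\alpha$ be $n^d$ times the corresponding tensor product of functions $H$. The first identity in (11) and integration by parts give $M_u(y^\alpha)=\int H_\alpha(v)D(v-u)\,dv$. Hence

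$$|M_u(y^\alpha)|\le BW(u),\qquad W(u)=\sum_b\prod_i(1+|u_i+\log b_i|)^{-3}.$$

Write $G(v)=\prod_iG(v_i)$. Fubini's theorem and the second identity in (11) give

$$\int M_u(y^\alpha)G(u+v)\,du=\int D(v')\int_{s\ge v-v'}\kappa_\alpha(s)\,ds\,dv'=\int\kappa_\alpha(s)\Phi(v-s)\,ds. \tag{12}$$

Letting every $v_i\to-\infty$ shows that $\int M_u(\|y\|_2^4)\,du=\psi(0)\int\chi^2\|y\|_2^4\,dy\le Cd^2$.

Let $\gamma$ be the standard Gaussian expectation. For quadratic $R$, applying (4) to $\chi R$ gives $M_u(R^2)\ge-B\epsilon\,\gamma(R^2)$. The bound on the moments gives $M_u(R^2)\ge-BW(u)\gamma(R^2)$. So $M_u+e(u)\gamma$ is non-negative on squares, where $e(u)=B\min\{\epsilon,W(u)\}$. Moreover,

$$\int e(u)\,du\le B\sqrt\epsilon\int\sqrt{W(u)}\,du\le B\sqrt\epsilon.$$

**Step 4: conclusion.** The function $P(u)=p(e^u)=\sum_kc_kG(u+v_k)$ is non-negative, and its derivatives of order at most $4$ are bounded by $C$. Let $T_u(y)$ be the cubic Taylor polynomial of $y\mapsto P(u+y/n)$ at $0$. Then $T_u+Cd^2n^{-4}\|y\|_2^4\ge0$. Apply Lemma 8 to $M_u+e(u)\gamma$ and integrate over $u$:

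$$\int M_u(T_u)\,du\ge-Cd^Cn^{-4}.$$

On the other hand, differentiating (12) in $v$ gives

$$\int M_u(T_u)\,du=\sum_kc_k\int\kappa_0(s)\sum_{|\alpha|\le3}\frac{s^\alpha}{\alpha!}\,\partial^\alpha\Phi(v_k-s)\,ds.$$

By Step 2, the inner sum is $\Phi(v_k)+O(\|s\|_1^4)$. The right side is therefore $\Lambda_\psi p+O(d^4n^{-4})$. Hence $\Lambda_\phi p\ge-Cd^Cn^{-4}$, and Lemma 3 finishes the proof. ∎

### A.7. Proof of Theorem 5

The constant function $-\epsilon$ gives the lower bound. For the upper bound, assume $\epsilon$ is small and apply Lemma 7 with $\eta=\epsilon^{1/6}$. Let $p=\sum c_kE_{x_k}$ be a nonzero test function. A long interval contributes $\eta\,p(1/b)\ge0$ to $\Lambda_{S\phi}p$.

For a short interval, rescale so that $b=1$, and put $\psi(x)=\phi(x+a)-\phi(x+1)$. This function is $4\epsilon$-positive. By (9), for $x,y\ge0$,

$$|\psi(x)|\le C/(1+x)+C\epsilon,\qquad|\psi(x+y)-\psi(x)|\le C(y+\epsilon).$$

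On the half-plane $\operatorname{Re}w>0$ we have $|p|\le1$. The zeros of $p$ there are symmetric about the real axis, and the real ones have even order. Take the Blaschke product of one zero from each pair, and multiply it by a square root of the zero-free factor of $p$ [6]. This gives an analytic $F$ with $|F|\le1$ and $p=|F|^2$ on $(0,\infty)$.

Let $\sigma=\epsilon^{1/3}$. By the Paley–Wiener theorem, $F(w)/(1+\sigma w)$ is the Laplace transform of some $g$ with $\|g\|_2^2\le1/(2\sigma)$. Then $\int|g(x)|e^{-\sigma x}dx\le1/(2\sigma)$. It follows that

$$p_\sigma(w)=\frac{p(w+\sigma)}{(1+\sigma(w+\sigma))^2}$$

is a sum of two squares of elements of norm at most $1/(2\sigma)$. Hence $\Lambda_\psi p_\sigma\ge-2\epsilon/\sigma^2$.

Also $\Lambda_\psi p_\sigma=\sum_kc_k\,\mathbb{E}[e^{-\sigma X_k}\psi(X_k)]$, where $X_k=x_k+\sigma Z$ and $Z$ has the $\mathrm{Gamma}(2,1)$ distribution. By the two bounds on $\psi$, this is within $C\sigma$ of $\Lambda_\psi p$. So each short interval contributes at least $-C\epsilon^{1/3}$, and

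$$\Lambda_\phi p\ge-C\eta\log(1/\eta)-C\epsilon^{1/3}/\eta\ge-C\epsilon^{1/7}.\qquad∎$$

### A.8. Proof of Lemma 9

We first show that every polynomial $f$ of total degree at most $dn$ satisfies

$$\max_{y\in\mathbb C^d,\ \|y\|_\infty\le1/n}|f(y)|^2\le C_1^d\int f^2d\nu_n. \tag{13}$$

The function $g(z)=f(\sin(z_1/n),\dots,\sin(z_d/n))$ is a combination of exponentials $e^{\mathrm i\xi^Tz}$ with $\|\xi\|_1\le d$. Choose $V$ whose Fourier transform is smooth, is supported in $[-1,1]$, and has integer translates summing to $1$. Checking on each exponential shows that

$$g(\zeta)=\sum_{j\in\mathbb Z^d,\ \|j\|_1\le2d}\ \int g(z)\,e^{\mathrm ij^T(\zeta-z)}\prod_iV(\zeta_i-z_i)\,dz.$$

Both sides are entire in $\zeta$, and there are at most $16^d$ terms. For complex $\|\zeta\|_\infty\le2$, the exponentials are at most $e^{4d}$ in modulus, and $|V(\zeta_i-z_i)|\le C(1+|z_i|)^{-10}$. So $|g(\zeta)|\le C^d\,\mathbb{E}|g(Z)|$. Taking $\zeta_i=n\arcsin y_i$ and applying Cauchy–Schwarz proves (13).

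By (8) and (13), $\tilde M(f^2)\ge0$ for $\deg f\le dn$, so the vectors $u_\alpha$ exist. For $C_0$ large we have $C_1^d\kappa\le1$, and hence $|a_\alpha|\le2^{-|\alpha|}$. Thus $\phi$ is continuous, $|\phi|\le1$, and

$$|a_{\alpha+\beta}-\langle u_\alpha,u_\beta\rangle|\le2^{-dn}\quad\text{for all }\alpha,\beta.$$

Independent Poisson vectors satisfy $N(x)+N(z)\sim N(x+z)$. Therefore $\Psi$ is $2^{-dn}$-accurate.

It remains to bound $\Delta(\phi)$. Extend $M$ and $\tilde M$ to entire functions through their power series. Then $\phi(x)=\frac12\tilde M\big(e^{-x^T(\mathbf 1-y/2)}\big)$. Define

$$p(w)=h^qQ(\ell(w)/h),\qquad\ell_i(w)=2(e^{1-w_i}-1).$$

This is a non-negative finite exponential sum with $\|p\|\le8^qK$.

At $w=\mathbf 1-y/2$ we have $\ell_i=2(e^{y_i/2}-1)$. The power series $2(e^{hy_i/2}-1)/h-y_i$ has absolute coefficient sum at most $h$. Under $\nu_n$ we have $|\ell_i|/h\le2\rho|Z_i|$, and $Z_i$ has six finite moments. Consequently, for $C_0$ large,

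$$2h^{-q}\Lambda_\phi p\le M(Q)+CKh+CKC_1^d\kappa\rho^q\le-\tfrac12.$$

Lemma 3 gives $\Delta(\phi)\ge ch^q/K$. ∎

## References

[1] C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

[2] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[3] V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. *SIAM J. Optim.*, 26, 2016.

[4] M.-D. Choi and T.-Y. Lam. Extremal positive semidefinite forms. *Math. Ann.*, 231, 1977.

[5] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[6] P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[7] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, 190, 2021.

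[8] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, 75, 1978.

[9] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259, 2001.

[10] J. G. McWhirter and E. R. Pike. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A*, 11, 1978.

[11] T. S. Motzkin. The arithmetic-geometric inequality. In *Inequalities*. Academic Press, 1967.

[12] Y. Mukuta, Y. Ushiku, and T. Harada. Alternating circulant random features for semigroup kernels. In *AAAI Conference on Artificial Intelligence*, 2018.

[13] C. T. Ng and K. Nikodem. On approximately convex functions. *Proc. Amer. Math. Soc.*, 118, 1993.

[14] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Neural Information Processing Systems*, 2007.

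[15] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *IEEE Symposium on Foundations of Computer Science*, 2008.

[16] J. Yang, V. Sindhwani, Q. Fan, H. Avron, and M. W. Mahoney. Random Laplace feature maps for semigroup kernels on histograms. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2014.

[17] Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.
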